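# Detection Limits for Doubly Truncated Data: Minimax Goodness-of-Fit Tests and the Cost of Kernel Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional score tests check a model for a doubly truncated variable without estimating its distribution. We ask how large a misfit in that distribution can go unnoticed. For a simple null, every truncation law and every population size $N$, we show that the minimax detection radius in Kolmogorov distance is $\min\{1,\sigma/\sqrt N+\tau/N\}$, up to constants that depend only on the error level. Here $\sigma^2$ is an efficiency bound and $\tau$ is the relaxation time of a Markov chain driven by the truncation windows. We also find the radius for alternatives with bounded likelihood ratio. An exact inversion formula recovers the distribution from the mean score process. It shows that a supremum score test attains the root-$n$ rate whenever any test is uniformly consistent, and it leads to finite-sample confidence bands and tests of composite nulls. Kernel aggregation of the same scores loses this property: every kernel of finite trace misses the root-$n$ rate in some such design, even against changes in the mean.

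## 1 Introduction

Under random double truncation, a variable $X$ with distribution function (cdf) $F$ is recorded only if it falls in an independent random window $(U,V)$. The law $G$ of the window, which we call the design, is unknown. Escanciano and de Uña-Álvarez (2026), henceforth EU, test a model $F_0$ through the conditional scores
$$g_\varphi(Z)=\varphi(X)-E_{F_0}[\varphi(X)\mid U,V],$$
where the expectation refers to a recorded observation $Z=(X,U,V)$. They maximize the sample mean of $g_\varphi$ over the unit ball of a reproducing kernel Hilbert space (RKHS). The resulting test needs neither the nonparametric maximum likelihood estimator (NPMLE) nor its integrability conditions.

The price is that misfit is measured by a discrepancy $d_K(F,F_0)$ which depends on $G$. Under an identification condition, EU show that it is positive for $F\neq F_0$. This paper asks the quantitative question: *how far can $F$ be from $F_0$ while the score test sees nothing, and could another test do better?*

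### 1.1 Motivation through two designs

**Delayed entry at a fixed age.** Suppose half of the population is followed from the origin and the other half from the null median. Departures of order $n^{-1/2}$ in Kolmogorov distance are then detectable from $n$ observations. Yet the Cramér–von Mises version of the EU test has trivial power against some alternatives whose mean is wrong by any given amount $o(n^{-1/3})$.

**Sliding windows.** In the Monte Carlo study of EU, the null is exponential and the window has fixed width and an exponential starting point. For alternatives with bounded likelihood ratio, the best possible rate turns out to be $\sqrt{\log n/n}$. With the null fully specified, the rate of the Cramér–von Mises score test is no better than $n^{-1/5}$.

### 1.2 Methodological overview

**Averaging over windows.** The mean and variance of the scores are governed by the Markov operator that averages a function over a random window. The Hellinger distance from an alternative to the null model, with $G$ free, is determined by the Donsker–Varadhan functional of this operator. Since windows are intervals, the operator preserves monotonicity. This allows all values of $F$ to be tested at once with no logarithmic loss.

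**Jumping to endpoints.** On cdfs, averaging over a window amounts to replacing the graph by a chord. This is the transition rule of a martingale that jumps to window endpoints. Its Green operator inverts the mean score process.

### 1.3 Contributions

1. **The minimax radius for every design.** Theorem 3.1 gives matching nonasymptotic bounds with no assumption on $G$.
2. **Inversion of the score process.** Theorem 3.3 expresses $F-F_0$ through the mean score and gives the best stability constant.
3. **Finite-sample inference with $G$ unknown.** Theorem 3.4 provides root-$n$ tests and confidence bands that are valid at every sample size.
4. **The rate of every kernel test.** Theorem 3.5 computes this rate, and Theorem 3.6 shows that no kernel matches the supremum test in all designs.

### 1.4 Relation to existing work

Three lines of work are relevant. The first is NPMLE-based inference under truncation (Woodroofe, 1985; Efron and Petrosian, 1999). For double truncation, Emura et al. (2015) proposed asymptotic tests and bands, and de Uña-Álvarez and Van Keilegom (2021) proved weak convergence under support and density conditions. Guilbaud (1988) gave exact tests for one-sided truncation. Connectivity conditions similar to our Assumption I appear in Gill et al. (1988) and Xiao and Hudgens (2019). Canonne et al. (2025) and Wang et al. (2026) study mean testing under truncation to one fixed set, which is a different model. We know of no earlier minimax testing result or finite-sample band for random double truncation.

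The second concerns what kernel discrepancies control. Gorham and Mackey (2017) asked this for Stein discrepancies. Balasubramanian et al. (2021) showed that complete-data kernel tests are suboptimal in the chi-square metric. The loss found here is caused by truncation and affects a single smooth linear functional.

The third supplies our tools. Hellinger arguments for tests and functionals go back to Le Cam (1973) and Donoho and Liu (1991). Lemma S5 combines the variational idea of Donsker and Varadhan (1975) with the decomposition that Gao et al. (2014) used to prove the Bernstein inequality of Lezaud (2001). The endpoint jumps are the balayage steps of Chacon and Walsh (1976). The passage from other norms to $L_2$ bounds in Section S1 follows Lax (1954).

### 1.5 Organization

Section 2 sets up the model, Section 3 states the general results, and Section 4 treats three designs. Section 5 discusses limitations. All proofs are in the Supplementary Material.

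## 2 Setup and the score process

### 2.1 The truncation model

Let the null cdf be continuous and strictly increasing on an interval that carries $F$. After applying it to all variables, we have $F_0(t)=t$ on $[0,1]$. We assume $0\le U<V\le1$, since degenerate windows produce no data. "The mean" always refers to this scale.

Write $W=(U,V)$. We identify $w=(u,v)$ with an open interval, of length $|w|$ and probability $F(w)$. Let $\mathcal F$ be the set of cdfs of atomless laws on $[0,1]$. Let $\mathcal F_b$ be the subset with densities $1/2\le f\le2$.

A population consists of $N$ independent copies of $(X,W)\sim F\otimes G$, and those with $X\in W$ are observed. Their number $n$ is binomial with success probability $\alpha_F=\int F(w)\,dG$. Given $n$, the observations $Z_i=(X_i,W_i)$ are iid with a law $P_{F,G}$, as in EU. For a fixed design and $F\in\mathcal F_b$, $n$ and $N$ have the same order.

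Fix $\gamma\in(0,1/2)$. A test is *valid* if, for every $n\ge0$ and every design $G'$, it rejects with probability at most $\gamma$ under $P_{F_0,G'}^{\otimes n}$.

For $\mathcal A\subset\mathcal F$, the *minimax radius* $r_N(\mathcal A,G)$ is the infimum of those $\delta>0$ for which some valid test has power at least $1-\gamma$ against every $F\in\mathcal A$ with $\|F-F_0\|_\infty\ge\delta$. Power is computed under design $G$ and population size $N$.

### 2.2 Scores and the averaging operator

Unless marked otherwise, norms and inner products refer to Lebesgue measure on $[0,1]$. The mean-zero part of $L_p$ is $L_p^0$. Let $\bar\varphi_w$ be the average of $\varphi$ on $w$, so that $g_\varphi(x,w)=\varphi(x)-\bar\varphi_w$.

Let $R_w\varphi$ equal $\bar\varphi_w$ on $w$ and $\varphi$ elsewhere. This is an orthogonal projection. Put
$$R=\int R_w\,dG,\qquad A=I-R,\qquad \mathcal E(\varphi)=\langle\varphi,A\varphi\rangle=\int\!\!\int_w(\varphi-\bar\varphi_w)^2\,dx\,dG .$$
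By Fubini's theorem,
$$\alpha_FE_F[g_\varphi(Z_1)]=\int A\varphi\,dF,\qquad \alpha_{F_0}E_{F_0}[g_\varphi(Z_1)^2]=\mathcal E(\varphi).\tag{2.1}$$
Set $\psi_t=1_{[0,t]}-t$. The *mean score process* is $S_F(t)=E_F[g_{\psi_t}(Z_1)]$.

For $h\in L_2^0$, write $\|h\|_*=\sup_t|\int_0^th|$. With suprema over $h\in L_2^0$, define
$$\sigma=\sup_{\mathcal E(h)\le1}\|h\|_*,\qquad \tau=\sup_{\mathcal E(h)\le1}\|h\|_2^2,\qquad \omega_N=\sup_{N\mathcal E(h)\le1,\ \|h\|_\infty\le1}\|h\|_* .$$
Thus $1/\tau$ is the spectral gap of $R$. Since $g_h$ is the efficient score in direction $h$, $\alpha_{F_0}\sigma^2$ is the supremum over $t$ of the semiparametric variance bounds for $F(t)$ at the null.

### 2.3 The endpoint chain (Assumptions I and P)

Define a Markov chain $(Y_k)$ on $[0,1]$ as follows. At each step, draw a new window $(u,v)$ from $G$. If $Y_k\notin(u,v)$, the chain stays put. Otherwise it moves to $v$ with probability $(Y_k-u)/(v-u)$, and to $u$ with the remaining probability.

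The chain is a martingale. Let $\zeta$ be its hitting time of $\{0,1\}$, and put $T=\sup_tE_t[\zeta]$, where $t$ is the starting point. Let $M(t)=P(U<t<V)$.

**Assumption I (Identification).** $M(t)>0$ for all $t\in(0,1)$.

**Assumption P (Positivity).** $\inf_{0<t<1}M(t)>0$.

Lemma S3 shows that Assumption P, $\tau<\infty$ and $T<\infty$ are equivalent.

**Example 1 (Complete data).** If $W=(0,1)$, then $A=I$ on $L_2^0$ and $S_F=F-F_0$. Here $\sigma=1/2$ and $\tau=T=1$. $\square$

## 3 General results

### 3.1 Main result

**Theorem 3.1.** *For every design $G$ and every $N\ge1$,*
$$\text{(i)}\quad r_N(\mathcal F,G)\asymp\min\Big\{1,\ \frac{\sigma}{\sqrt N}+\frac{\tau}{N}\Big\},\qquad\quad\text{(ii)}\quad r_N(\mathcal F_b,G)\asymp\omega_N .$$
*The implied constants depend only on $\gamma$.*

The upper bounds are attained by combining finitely many product statistics
$$L_r=\prod_{i=1}^n\Big(1+\frac{g_r(Z_i)}{\bar r_{W_i}}\Big)=\prod_{i=1}^n\frac{r(X_i)}{\bar r_{W_i}},\qquad r>0 .\tag{3.1}$$
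The functions $r$ are tuned to $(G,N)$, but the test is valid under all designs.

**Corollary 3.2.** *Fix $G$. Under Assumption P, $r_N(\mathcal F,G)\asymp N^{-1/2}$. If Assumption P fails, then for every $N$ each valid test has worst-case power at most $\gamma$ over $\{F\in\mathcal F:\|F-F_0\|_\infty\ge1/16\}$. Moreover, $r_N(\mathcal F_b,G)\to0$ if and only if Assumption I holds.*

### 3.2 Inverting the score process

**Theorem 3.3.** *Under Assumption I, for all $F\in\mathcal F$ and $t\in[0,1]$,*
$$F(t)-F_0(t)=\alpha_F\sum_{k=0}^\infty E_t[S_F(Y_k)].\tag{3.2}$$
*In particular, $S_F\ge0$ implies $F\ge F_0$. Under Assumption P,*
$$\|F-F_0\|_\infty\le T\,\alpha_F\|S_F\|_\infty\qquad\text{for all }F\in\mathcal F,\tag{3.3}$$
*and $T$ is the smallest constant with this property.*

Condition (4.2) of EU requires that $S_F\equiv0$ imply $F=F_0$. On $\mathcal F$, it is equivalent to Assumption I. Sufficiency follows from (3.2). Conversely, if $M(t)=0$ then $A\psi_t=0$, so the density $1+\psi_t/2$ has $S_F\equiv0$.

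We next give procedures that use no knowledge of $G$. Let $\mathcal F_+$ be the set of strictly increasing members of $\mathcal F$. For $H\in\mathcal F_+$, let $H(\cdot\mid w)$ be its conditional cdf on $w$, and put
$$S_n(t;H)=\frac1n\sum_{i=1}^n\big[1\{X_i\le t\}-H(t\mid W_i)\big],\qquad \epsilon_n=\sqrt{\frac{\log(2e/\gamma)}{2n}},$$
$$\mathcal C_n=\{H\in\mathcal F_+:\|S_n(\cdot\,;H)\|_\infty\le\epsilon_n\}.$$
For $F\in\mathcal F_+$, let $T_F$ be the constant $T$ of the design given by the law of $(F(U_1),F(V_1))$.

**Theorem 3.4.** *For every $n\ge1$, every design and every true $F\in\mathcal F_+$, we have $P(F\in\mathcal C_n)\ge1-\gamma$. Under Assumption P, the following also hold.*

*(i) The test that rejects when $F_0\notin\mathcal C_n$ has power at least $1-\gamma$ against every $F\in\mathcal F$ with $\|F-F_0\|_\infty>3T\alpha_F\epsilon_n$.*

*(ii) $T_F$ is finite on $\mathcal F_+$ and bounded on $\mathcal F_b$. If $F\in\mathcal F_+$ and $n\ge128T_F^2$, then with probability at least $1-\gamma-\exp\{-n/(8T_F^2)\}$,*
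$$\sup_{H\in\mathcal C_n}\|H-F\|_\infty\le4T_F\epsilon_n .$$

The envelope of $\mathcal C_n$ is therefore a finite-sample confidence band of root-$n$ width.

For a composite null $\{F_\theta\}\subset\mathcal F_+$, reject when no $F_\theta$ belongs to $\mathcal C_n$. This test has level $\gamma$ with no smoothness condition on the family. Under the conditions of (ii), its power is at least the stated probability whenever $\inf_\theta\|F-F_\theta\|_\infty>4T_F\epsilon_n$.

If only Assumption I holds, Theorem 3.4 applies to the conditional law of $X$ on any $[a,b]\subset(0,1)$. One keeps the observations in $[a,b]$ and clips their windows. Assumption P then holds because $M$ is lower semicontinuous.

### 3.3 Power properties of kernel aggregation

**Assumption K.** $K$ is a measurable kernel on $[0,1]$ with $\int K(x,x)\,dx<\infty$. Its RKHS $\mathcal H_K$ is separable, and $\mathcal E(\varphi)>0$ for some $\varphi\in\mathcal H_K$.

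Let $\mathcal B_K$ be the unit ball of $\mathcal H_K$. The statistic of EU and its population version are
$$\hat Q_K=\sup_{\varphi\in\mathcal B_K}\Big(\frac1n\sum_{i=1}^ng_\varphi(Z_i)\Big)^2,\qquad d_K(F,F_0)=\sup_{\varphi\in\mathcal B_K}\big(E_F[g_\varphi(Z_1)]\big)^2 .$$
The *kernel test* rejects when $\hat Q_K$ exceeds the conditional $(1-\gamma)$-quantile of its multiplier bootstrap version. The indicator kernel $K_{ind}(x,y)=x\wedge y$ gives the Cramér–von Mises version. Its norm is $\|\varphi'\|_2$, and its discrepancy is $\int S_F^2$.

Let $\Psi$ be a nonempty, uniformly bounded set of nonzero functions in $L_2^0$, and put $\|F-F_0\|_\Psi=\sup_{\psi\in\Psi}|\int\psi\,dF|$. The choice $\Psi=\{\psi_t:0<t<1\}$ gives the Kolmogorov distance. The single function $\psi^\circ(x)=1/2-x$ gives the difference of means, which is at most the Kolmogorov distance. Define
$$\delta_n(K,\Psi)=\sup_{\psi\in\Psi}\ \inf_{\varphi\in\mathcal H_K,\,c\in\mathbb R}\big\{\|\psi-A\varphi-c\|_1+n^{-1/2}\|\varphi\|_K\big\},\tag{3.4}$$
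and write $\delta_n^\circ(K)$ for its value at $\Psi=\{\psi^\circ\}$.

**Theorem 3.5.** *Fix any design and let Assumption K hold. Then $\delta_n=\delta_n(K,\Psi)$ is the separation rate of the kernel test over $\mathcal F_b$, in the following sense.*

*(i) If $a_n\to\infty$, the power tends to one uniformly over $F\in\mathcal F_b$ with $\|F-F_0\|_\Psi\ge a_n\delta_n$.*

*(ii) If $a_n\downarrow0$, there are $F_n\in\mathcal F_b$, with $\|F_n-F_0\|_\Psi\ge a_n\delta_n$ for large $n$, against which the power tends to $\gamma$.*

**Theorem 3.6.** *Let Assumptions P and K hold, and put $\varphi^\circ=A^{-1}\psi^\circ$.*

*(i) If $\varphi^\circ$ agrees a.e. with an element of $\mathcal H_K+\mathbb R$, then $\delta_n^\circ(K)=O(n^{-1/2})$. Otherwise $\sqrt n\,\delta_n^\circ(K)\to\infty$.*

*(ii) There is a Lebesgue-null set $\mathcal N_K$, depending only on $K$ and empty if $K$ is continuous, such that $\sqrt n\,\delta_n^\circ(K)\to\infty$ whenever $U$ or $V$ has an atom in $(0,1)\setminus\mathcal N_K$.*

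*(iii) If $U$ or $V$ has an atom in $(0,1)$, then $\delta_n^\circ(K_{ind})\asymp n^{-1/3}$. If both have square-integrable densities on $(0,1)$, then $\delta_n^\circ(K_{ind})=O(n^{-1/2})$.*

In all these designs, the supremum test of Theorem 3.4(i) has the root-$n$ rate. The loss therefore comes from the RKHS aggregation and not from the scores.

**Continuation of Example 1.** With complete data, $\varphi^\circ=\psi^\circ$. Hence $\delta_n^\circ(K_{ind})=O(n^{-1/2})$, and there is no loss. $\square$

## 4 Examples

### 4.1 Left truncation

**Proposition 4.1.** *If $V\equiv1$, then, with constants depending only on $\gamma$,*
$$r_N(\mathcal F,G)\asymp\min\Big\{1,\ \Big(\frac1N\int_0^1\frac{dt}{M(t)}\Big)^{1/2}+\frac1{N\,P(U=0)}\Big\}.$$

The integral is the one that governs root-$n$ estimation in Woodroofe (1985). Its finiteness is not enough for uniformly consistent testing, which also requires some units to be under observation from the origin.

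### 4.2 Exponential sliding windows

On the original scale, let the null be standard exponential. Let $U\sim\mathrm{Exp}(1)-\nu$ and $V=U+3+\nu$, with $\nu>0$ fixed. This is the design of Section 5.1 in EU.

**Proposition 4.2.** *In this design, as $N,n\to\infty$,*
$$r_N(\mathcal F,G)\asymp1,\qquad r_N(\mathcal F_b,G)\asymp\sqrt{\frac{\log N}{N}},\qquad \delta_n^\circ(K_{ind})\gtrsim n^{-1/5}.$$

### 4.3 Uniform interval sampling

Let $W=(U_0,U_0+b)\cap(0,1)$, where $0<b<1$ and $U_0$ is uniform on $(-b,1)$. Then $M$ is constant. Assumption P holds, and the observed $X_i$ have no selection bias.

**Proposition 4.3.** *Let $K(x,y)=\exp\{-(x-y)^2/(2\ell^2)\}$, with $\ell>0$ fixed. With complete data, $\delta_n^\circ(K)=O(n^{-1/2}\log n)$. Under uniform interval sampling,*
$$\limsup_{n\to\infty}\,(\log n)^7\,\delta_n^\circ(K)=\infty .$$

Thus the Gaussian kernel test has no polynomial rate against the mean in this design.

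## 5 Discussion

Conditional scores, combined as in (3.1), reach the detection limit under every form of random double truncation. Their supremum over indicators has the optimal rate whenever uniformly consistent testing is possible. An RKHS ball can lose much of this information, because it need not contain the efficient test function $A^{-1}\psi$.

The results have three limitations. First, the test in Theorem 3.1 is tuned to the design. The test of Theorem 3.4 is not, but its guarantee needs Assumption P and its constant depends on $G$. We do not know whether one test attains Theorem 3.1 for all designs simultaneously. Second, the minimax and kernel results concern simple nulls. Third, we do not claim that the bands have efficient constants, and they may be wide when the windows are narrow.

---

# Supplementary Material

## S1 Properties of the averaging operator

Composing $\varphi$ with a 1-Lipschitz map does not increase $\mathcal E(\varphi)$, because it does not increase the variance on any window.

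We also use a consequence of the spectral theorem, which we call the *spectral fact*. Let $B$ be a bounded positive semidefinite operator, and let $\lambda(h)$ be the top of the support of the spectral measure of $h$. If $Bh\ne0$, then $\lambda(h)$ is the limit of both $\langle h,B^kh\rangle^{1/k}$ and $\langle h,B^{k+1}h\rangle/\langle h,B^kh\rangle$. Moreover, $\|B\|$ is the supremum of $\lambda(h)$ over any set with dense linear span.

Let $\mathcal D$ be the cone of bounded nonincreasing functions in $L_2^0$. Its span is dense in $L_2^0$. Each $R_w$ maps $\mathcal D$ into itself, and hence so does $R$.

**Lemma S1.** *The supremum defining $\tau$ may be restricted to $\mathcal D$. If $\tau<\infty$, the same holds for $\sigma$, each $\varphi_t=A^{-1}\psi_t$ is nonincreasing, and $\sigma^2=\sup_t\langle\psi_t,\varphi_t\rangle$.*

*Proof.* On $L_2^0$, $R$ is positive semidefinite with norm $1-1/\tau$. Suppose $\langle h,Rh\rangle\le\lambda\|h\|_2^2$ on $\mathcal D$. Applying this to $R^kh$ gives $\lambda(h)\le\lambda$ for all $h\in\mathcal D$, so $\|R\|\le\lambda$. This proves the first claim.

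If $\tau<\infty$, then $\varphi_t=\sum_kR^k\psi_t$ is an $L_2$ limit of elements of $\mathcal D$. By Cauchy–Schwarz,
$$\langle\psi,h\rangle^2\le\langle\psi,A^{-1}\psi\rangle\,\mathcal E(h)\qquad(\psi,h\in L_2^0),\tag{S.1}$$
with equality at $h=A^{-1}\psi$. Taking $\psi=\psi_t$ gives the remaining claims. $\square$

**Lemma S2.** *Suppose $\tau<\infty$, and let $h\in L_2^0$.*

*(i) The function $m(t)=\langle\psi_t,\varphi_t\rangle/(1-t)^2$ is continuous, nondecreasing and at most $4\sigma^2$ on $[0,1/2]$. For $0\le s\le t\le1/2$,*
$$\Big(\int_s^th\Big)^2\le\big\{2(m(t)-m(s))+4\sigma^2(t-s)\big\}\,\mathcal E(h).$$

*(ii) For $0<d\le1/4$, $\int_d^{1-d}h^2\le(6\sigma^2/d)\,\mathcal E(h)$.*

*Proof.* Put $\Sigma(s,t)=\langle\psi_t,\varphi_s\rangle=\int_0^t\varphi_s$. This function is continuous and symmetric. By Lemma S1, it is concave in $t$, vanishes at $t=0,1$, and takes values in $[0,\sigma^2]$.

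(i) For $s\le t$, concavity gives $\Sigma(s,t)\ge\Sigma(s,s)(1-t)/(1-s)$. Write $\tilde\psi_t=\psi_t/(1-t)$ and $\|\psi\|_-^2=\langle\psi,A^{-1}\psi\rangle$. It follows that
$$0\le\|\tilde\psi_t-\tilde\psi_s\|_-^2\le m(t)-m(s).$$
Since $\psi_t-\psi_s=(1-t)(\tilde\psi_t-\tilde\psi_s)-(t-s)\tilde\psi_s$, we get
$$\|\psi_t-\psi_s\|_-^2\le2(m(t)-m(s))+8\sigma^2(t-s)^2.$$
Now use $t-s\le1/2$ and (S.1).

(ii) Let $J=[d,1-d]$, and let $\Pi h=(h-\bar h_J)1_J$, an orthogonal projection. By monotonicity and the bound on $\Sigma$, we have $|\varphi_t|\le\sigma^2/d$ on $J$. Hence $\Pi\varphi_t$ has total variation at most $4\sigma^2/d$ on $[0,1]$.

Any $\phi\in L_2^0$ of bounded variation equals $\int\psi_t\,\mu(dt)$ a.e., for a signed measure $\mu$ whose total variation is at most that of $\phi$. Thus, on the range of $\Pi$, the operator $B=\Pi A^{-1}\Pi$ multiplies total variation by at most $4\sigma^2/d$. Total variation dominates the $L_2$ norm on $L_2^0$, so the spectral fact gives $\|B\|\le4\sigma^2/d$.

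Taking $\psi=\Pi h$ in (S.1) yields $\|\Pi h\|_2^2\le(4\sigma^2/d)\mathcal E(h)$. The remaining part of $\int_Jh^2$ is
$$\Big(\int_Jh\Big)^2\Big/|J|\le8\sigma^2\mathcal E(h)\le(2\sigma^2/d)\,\mathcal E(h).\qquad\square$$

**Lemma S3.** *Assumption P, $\tau<\infty$ and $T<\infty$ are equivalent. When they hold, $A^{-1}$ is bounded on $L_\infty^0$.*

*Proof.* We have $\mathcal E(\psi_t)\le M(t)\|\psi_t\|_2^2$ and $E_t[\zeta]\ge1/M(t)$. Hence both $\tau$ and $T$ are at least $1/\inf M$.

Now assume P. Then $P(U=0)=M(0+)>0$ and $P(V=1)=M(1-)>0$. Every point of $[0,1]$ therefore has a relative neighbourhood that $[U,V]$ covers with positive probability. A minimal finite subcover gives intervals $[p_j,q_j]$, $1\le j\le k$, with
$$p_1=0,\qquad q_k=1,\qquad p_j<p_{j+1}<q_j<q_{j+1},\qquad \pi_j=P(U\le p_j,\,V\ge q_j)>0 .$$
Put $\eta=\min_j(q_j-p_{j+1})$, with $\eta=1$ if $k=1$, and $\beta=\eta^{k-1}\prod_j\pi_j$. Draw $k$ independent windows $w_1,\dots,w_k$ from $G$. Consider the event that $w_j\supset(p_j,q_j)$ for all $j$, which has probability $\prod_j\pi_j$.

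On this event, $Y_1=0$ or $Y_1\ge q_1$. If $Y_j\ge q_j$, then $Y_{j+1}\ge q_{j+1}$ with probability at least $\eta$. Hence $P_t(\zeta\le k)\ge\beta$ for all $t$, and
$$T\le k/\beta.\tag{S.2}$$

On the same event, let $0\le\varphi\le1$ and $c=\bar\varphi_{w_1}$. By induction, $R_{w_j}\cdots R_{w_1}\varphi\ge\eta^{j-1}c$ on $(0,q_j)$. Applying this to $1-\varphi$ as well shows that the oscillation after $k$ steps is at most $1-\eta^{k-1}$.

No $R_w$ increases oscillation, so $R^k$ contracts it by the factor $1-\beta$. Thus $\sum_jR^j$ converges in operator norm on $L_\infty^0$. The spectral fact gives $\|R\|<1$ on $L_2^0$, that is, $\tau<\infty$. $\square$

## S2 Proof of the main result

### S2.1 Lower bounds

**Lemma S4.** *If $F$ has a bounded density $f$, every valid test has power at most $\gamma+\{N\mathcal E(\sqrt f)\}^{1/2}$ against $F$.*

*Proof.* If $\alpha_F=0$, nothing is observed and the claim is trivial. Otherwise, let $c_w$ be the average of $\sqrt f$ on $w$, and put
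$$\beta=\int c_w^2|w|\,dG=\alpha_F-\mathcal E(\sqrt f)>0.$$
Take $dG'\propto c_w^2\,dG$. With respect to $1_w(x)\,dx\,dG$, the laws $P_{F,G}$ and $P_{F_0,G'}$ have densities $f(x)/\alpha_F$ and $c_w^2/\beta$. Their Hellinger affinity is therefore $(\beta/\alpha_F)^{1/2}$.

The total variation distance between the $n$-fold products is at most
$$\{1-(\beta/\alpha_F)^n\}^{1/2}\le\{n\,\mathcal E(\sqrt f)/\alpha_F\}^{1/2}.$$
Apply validity at $G'$, and average over $n$ using Jensen's inequality and $E[n]=N\alpha_F$. $\square$

Put $\kappa=(1-2\gamma)^2/4$. By Lemma S4, any alternative with $N\mathcal E(\sqrt f)\le\kappa$ is detected with probability at most $1/2<1-\gamma$. The radius is at least its distance from $F_0$.

*Lower bound in Theorem 3.1(i).* Let $h\in L_\infty^0$ with $\|h\|_2=1$. Set $s^2=\min\{1/2,\kappa/(N\mathcal E(h))\}$ and $c^2=1-s^2$. The densities $f_\pm=(c\pm sh)^2$ satisfy $N\mathcal E(\sqrt{f_\pm})\le Ns^2\mathcal E(h)\le\kappa$, and
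$$F_\pm(t)-t=\pm2sc\int_0^th+s^2\int_0^t(h^2-1).$$
Hence
$$r_N(\mathcal F,G)\ge\max_\pm\|F_\pm-F_0\|_\infty\ge\max\{s\|h\|_*,\ s^2\|h^2-1\|_*\}.\tag{S.3}$$

For $h\in\mathcal D$, the right side is at least $s^2/8$. This is clear if $\|h\|_*>1/8$. Otherwise monotonicity gives $|h|\le1/2$ on $[1/4,3/4]$. The integral of $h^2-1$ over that interval is then at most $-3/8$, so $\|h^2-1\|_*\ge3/16$.

Lemma S1 now gives $r_N(\mathcal F,G)\ge\frac18\min\{1/2,\kappa\tau/N\}$. This suffices if $\kappa\tau/N\ge1/2$. Otherwise $s^2=\kappa/(N\mathcal E(h))$ for every $h$, and (S.3) also gives $r_N(\mathcal F,G)\ge\sigma\sqrt{\kappa/N}$. $\square$

*Lower bound in Theorem 3.1(ii).* Let $h$ be admissible in the definition of $\omega_N$, and put $f=1+\sqrt\kappa\,h$. Then $1/2\le f\le3/2$, and the square root is 1-Lipschitz on this range. Hence $N\mathcal E(\sqrt f)\le\kappa$, and $r_N(\mathcal F_b,G)\ge\sqrt\kappa\,\omega_N$. $\square$

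### S2.2 Upper bounds

We treat both parts together. Let $\Gamma=NG+\Gamma_0$, where $\Gamma_0$ is a finite measure on windows to be chosen later. Define $R_\Gamma=\int R_w\,d\Gamma$ and $A_\Gamma=\int(I-R_w)\,d\Gamma$. Define $\mathcal E_\Gamma$, $M_\Gamma$, $\sigma_\Gamma$ and $\tau_\Gamma$ with $\Gamma$ in place of $G$. Lemmas S1 and S2 hold for $\Gamma$ by homogeneity.

We consider alternatives $F\in\mathcal F$ such that
$$\int F(w)\,d\Gamma_0\le4.\tag{S.4}$$

**Lemma S5.** *Let $J$ be an interval with $0<|J|<1$, let $\psi=\pm(1_J-|J|)$, and let $y\ge1$. Suppose $\sigma_J,\tau_J>0$ satisfy*
$$|\langle\psi,h\rangle|\le\sigma_J\,\mathcal E_\Gamma(h)^{1/2},\qquad|\langle\psi,h^2\rangle|\le\tau_J\,\mathcal E_\Gamma(h)\qquad(h\in L_2^0).$$
*Then there is a function $r$ such that the test $\{L_r\ge e^y\}$ has level $e^{-y}$ for all $n$ and all designs. Its power is at least $1-e^{-y}$ whenever (S.4) holds and $\int\psi\,dF\ge18y(\sigma_J+\tau_J)$.*

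*Proof.* Put $1/\lambda=\sigma_J/\sqrt y+2\tau_J$. Write a unit vector of $L_2$ as $c+h$, with $|c|\le1$ and $h\in L_2^0$. Then
$$\lambda\langle\psi,(c+h)^2\rangle-\mathcal E_\Gamma(h)\le2\sqrt{y\,\mathcal E_\Gamma(h)}-\tfrac12\mathcal E_\Gamma(h)\le2y .$$
Let $|\Gamma|$ be the total mass of $\Gamma$, and put $D=|\Gamma|+3y-\lambda\psi$. The display says that $D-R_\Gamma\ge y$ as an operator on $L_2$. Since $R_\Gamma\ge0$, the step function $D$ is at least $y$, and $\|D^{-1/2}R_\Gamma D^{-1/2}\|<1$.

Define, pointwise,
$$r=\sum_{k\ge0}(D^{-1}R_\Gamma)^k(1/D).$$
The terms are nonnegative and the series converges in $L_2$. So $r$ is bounded away from zero, each $\bar r_w$ is finite, and $Dr=R_\Gamma r+1$ everywhere.

Under the null, $L_r$ has conditional mean one given the windows. Markov's inequality gives the level.

For the power, put
$$q_\Gamma(x)=\int1_w(x)\{1-\bar r_w/r(x)\}\,d\Gamma\le M_\Gamma(x).$$
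Where $r$ is finite, $q_\Gamma=|\Gamma|-R_\Gamma r/r\ge\lambda\psi-3y$. In particular, $M_\Gamma\ge\lambda\psi-3y$ on a dense set. This extends to all but countably many points, since both sides have bounded variation. Where $r$ is infinite, $q_\Gamma=M_\Gamma$. Hence $q_\Gamma\ge\lambda\psi-3y$ holds $F$-a.e.

Moreover, $q_{NG}\ge q_\Gamma-M_{\Gamma_0}$. By independence of the $N$ population units and (S.4),
$$E_F[1/L_r]=\Big(1-\frac1N\int q_{NG}\,dF\Big)^N\le\exp\Big\{4+3y-\lambda\int\psi\,dF\Big\}.$$
The separation assumption gives $\lambda\int\psi\,dF\ge9y$. By Markov's inequality, $P_F(L_r<e^y)\le e^{4-5y}\le e^{-y}$. $\square$

**Lemma S6.** *Let $\rho=\sigma_\Gamma+\tau_\Gamma$. Some valid test has power at least $1-\gamma$ against every $F\in\mathcal F$ that satisfies (S.4) and $\|F-F_0\|_\infty\ge c_\gamma\rho$. The constant $c_\gamma$ depends only on $\gamma$.*

*Proof.* Taking $c_\gamma\ge4$, we may assume $\rho<1/4$. We construct a family of intervals in $[0,1/2]$. The other half of $[0,1]$ is treated by reflection.

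*The intervals.* Let $m$ be the function of Lemma S2 for $\Gamma$, and put
$$\xi(t)=m(t)/\sigma_\Gamma^2+t-\rho/t,\qquad\rho\le t\le1/2 .$$
This function is continuous and strictly increasing, with total increment at most 6. Build a binary tree with root $[\rho,1/2]$ at level 0. Split every node longer than $\rho$ into two intervals with equal increments of $\xi$. A node at level $j$ has increment, and hence length, at most $6\cdot2^{-j}$. The tree is therefore finite.

*Their constants.* Let $J=[s,t]$ be a node at level $j$. By Lemma S2(i), we may take $\sigma_J=5\rho\,2^{-j/2}$.

If $j\ge1$, the parent $[a,b]$ of $J$ has $b-a>\rho$ and $a\ge\rho$. Therefore
$$12\cdot2^{-j}\ge\frac\rho a-\frac\rho{a+\rho}\ge\frac{\rho^2}{2a^2}.$$
Hence $s\ge\rho\,2^{j/2}/5$, which also holds for $j=0$. Lemma S2(ii) with $d=s/2$ gives
$$|\langle1_J-|J|,h^2\rangle|\le\max\{12\sigma_\Gamma^2/s,\ |J|\tau_\Gamma\}\,\mathcal E_\Gamma(h).$$
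So we may take $\tau_J=60\rho\,2^{-j/2}$.

Add $[0,\rho]$ as an extra interval of level 0. For it, we may take $\sigma_J=\sigma_\Gamma$ and $\tau_J=\tau_\Gamma$.

*The test.* Apply Lemma S5 to every interval and both signs, using $y_j=j+\log(20/\gamma)$ at level $j$. Reject if any of these tests rejects. Counting both halves of $[0,1]$, the total level is at most
$$4\Big\{1+\sum_{j\ge0}(2/e)^j\Big\}\frac\gamma{20}\le\gamma.$$
The power is at least $1-\gamma$ unless every interval satisfies
$$\big|F(J)-|J|\big|<18\cdot65\,y_j\,\rho\,2^{-j/2}.$$

Suppose all these inequalities hold. If $t$ is an endpoint of a leaf, then $[0,t]$ is a non-overlapping union of $[0,\rho]$ and at most one node from each level. Since $\sum_jy_j2^{-j/2}<\infty$, we get $|F(t)-t|\le c'_\gamma\rho$. These endpoints, together with 0, are at most $\rho$ apart. By monotonicity of $F$, $\|F-F_0\|_\infty\le(c'_\gamma+1)\rho$. Take $c_\gamma>c'_\gamma+1$. $\square$

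*Upper bound in Theorem 3.1(i).* Take $\Gamma_0=0$ in Lemma S6. Then $\rho=\sigma/\sqrt N+\tau/N$. The bound $r_N\le1$ is trivial. $\square$

*Upper bound in Theorem 3.1(ii).* Write $\omega=\omega_N$ and $d=8\omega$. We may assume $d\le1/2$. Let $\Gamma_0$ put mass $1/d$ on each of the windows $(0,d)$ and $(1-d,1)$. Every $F\in\mathcal F_b$ satisfies (S.4), so it remains to show that $\sigma_\Gamma+\tau_\Gamma\lesssim\omega$.

Take $h\in\mathcal D$ with $\mathcal E_\Gamma(h)\le1$. Let $h_1$ be $h$ clipped to the range $[h(1-d/2),h(d/2)]$, and put $h_2=h-h_1$. The clipping levels are medians of $h$ on the two added windows, and a median lies within one standard deviation of the mean. Hence $\|h_2\|_2^2\le2d$. Since $h_2$ is supported on a set of length $d$, we also have $\|h_2\|_1\le2d$.

Let $h_0=h_1-\int h_1$, and let $o$ be its oscillation. Then $N\mathcal E(h_0)\le1$ and $\|h_0\|_\infty\le o$. Also, $h_0$ is constant with $|h_0|\ge o/2$ on an end interval of length $d/2$. Therefore
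$$2\omega o=do/4\le\|h_0\|_*\le\omega\max\{1,o\}.$$
This forces $o\le1/2$ and $\|h_0\|_*\le\omega$. By monotonicity, $\|h_0\|_1=2\|h_0\|_*$, so $\|h_0\|_2^2\le\omega$.

Since $h=h_0+h_2-\int h_2$, we obtain $\|h\|_2^2\le34\omega$ and $\|h\|_*\le17\omega$. By Lemma S1, $\tau_\Gamma\le34\omega$ and $\sigma_\Gamma\le17\omega$. $\square$

## S3 Proofs of the other general results

*Proof of Theorem 3.3.* Let $C_wH$ equal the chord of $H$ on $w$, and $H$ elsewhere. Then $C=\int C_w\,dG$ is the transition operator of $(Y_k)$. Direct integration gives $\int_wg_{\psi_t}(x,w)\,dF(x)=(F-C_wF)(t)$. Since $C_wF_0=F_0$, the difference $\Delta=F-F_0$ satisfies $\alpha_FS_F=\Delta-C\Delta$. Hence
$$\alpha_F\sum_{j<k}E_t[S_F(Y_j)]=\Delta(t)-E_t[\Delta(Y_k)].$$

The bounded martingale $(Y_k)$ converges a.s. Under Assumption I, $(0,1)$ is covered by countably many intervals $(p,q)$ with $P(U<p,\,V>q)>0$. For each of them, windows covering it are drawn infinitely often. Each such window leaves the chain outside $(p,q)$. So the limit lies in $\{0,1\}$.

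Since $\Delta$ is continuous and vanishes at 0 and 1, $E_t[\Delta(Y_k)]\to0$. This proves (3.2). Then (3.3) follows from $S_F(0)=S_F(1)=0$.

For sharpness, let $\Phi$ be Lipschitz, with $0\le\Phi\le1$ and $\Phi(0)=\Phi(1)=0$. By Lemma S3, $f=1+\eta A^{-1}\Phi'$ is a density for small $\eta>0$. By (2.1), $\alpha_FS_F=\eta\Phi$, so $\Delta(t)=\eta\sum_kE_t[\Phi(Y_k)]$. As $\Phi\uparrow1_{(0,1)}$, the sum increases to $E_t[\zeta]$. $\square$

*Proof of Corollary 3.2.* The first claim follows from Theorem 3.1, Lemma S3 and $1/4\le\sigma^2\le\tau/4$.

If Assumption P fails, then $\tau=\infty$. By Lemma S1, there are unit vectors $h\in\mathcal D$ with $\mathcal E(h)\to0$. For these, eventually $s^2=1/2$ in (S.3), so one of $F_\pm$ is at distance at least $1/16$ from $F_0$. By Lemma S4, the power against it is at most $\gamma+o(1)$.

If $M(t)=0$, then $\omega_N\ge\|\psi_t\|_*>0$ for all $N$. Under Assumption I, let $h_N$ be admissible for $\omega_N$. Any weak limit point $h$ has $\mathcal E(h)=0$, and hence $Ah=0$. Applying (3.2) to the density $1+h/2$ gives $h=0$. The primitives of the $h_N$ are uniformly Lipschitz, so $\|h_N\|_*\to0$. $\square$

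*Proof of Theorem 3.4.* We use the inequality of Bretagnolle (1981) with the constant of Massart (1990); see Shorack and Wellner (1986, Chapter 25). It states that the empirical cdf of $n$ independent real variables differs from its expectation by more than $x$ in supremum norm with probability at most $2e\exp(-2nx^2)$. For iid variables, $2e$ may be replaced by 2. Applied conditionally on the windows, it gives the coverage claim.

(i) By (3.3), $|S_F(t)|>3\epsilon_n$ for some $t$. The summands of $S_n(t;F_0)$ are iid and lie in $[-1,1]$. Hoeffding's inequality bounds the acceptance probability by $\exp(-2n\epsilon_n^2)\le\gamma$.

(ii) Apply the argument for (S.2) to the intervals $[F(p_j),F(q_j)]$. Their overlaps are $F(q_j)-F(p_{j+1})$, and their covering probabilities are at least $\pi_j\{F(q_j)-F(p_j)\}$. These quantities are positive on $\mathcal F_+$ and bounded below on $\mathcal F_b$. This proves the claims about $T_F$.

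Now change scale so that the true $F$ is uniform. Let $\mu(t)=E_t[\zeta]$ for the chain driven by the law of $W_1$, and let $C_*$ be its transition operator. Then $\mu=\sum_kC_*^k1_{(0,1)}$. The function $1_{(0,1)}$ is concave on $[0,1]$, and each $C_w$ preserves concavity. So $\mu$ is concave.

Consequently, $D_w=\mu-C_w\mu$ takes values in $[0,T_F]$, and its superlevel sets are intervals. Also, $E[D_{W_1}(t)]=1$ on $(0,1)$. Put
$$\Xi=\sup_{0<t<1}\Big|\frac1n\sum_{i=1}^nD_{W_i}(t)-1\Big|.$$
Write $D_w(t)=\int_0^{T_F}1\{D_w(t)>y\}\,dy$. The indicator of an interval is a difference of two indicators that are nondecreasing in $t$. Integrating Massart's bound for each gives $E[\Xi]\le T_F\sqrt{2\pi/n}\le1/4$. By the bounded differences inequality,
$$P(\Xi>1/2)\le\exp\{-n/(8T_F^2)\}.$$

Suppose $\Xi\le1/2$ and $F\in\mathcal C_n$. For any $H\in\mathcal C_n$, define
$$\mathcal L\phi=\frac1n\sum_{i=1}^n\frac{\phi-C_{W_i}\phi}{H(W_i)}.$$
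Then $\mathcal L(H-F)=S_n(\cdot\,;F)-S_n(\cdot\,;H)$, which is at most $2\epsilon_n$ in absolute value. Since $D_w\ge0$ and $H(w)\le1$, we also have $\mathcal L\mu\ge1/2$ on $(0,1)$.

Fix $b>4\epsilon_n$, and let $\phi=\pm(H-F)-b\mu$. Then $\phi(0)=\phi(1)=0$, and $\mathcal L\phi\le2\epsilon_n-b/2<0$ on $(0,1)$. If $\sup\phi>0$, choose $t_k\in(0,1)$ with $\phi(t_k)\to\sup\phi$. Since $C_w\phi\le\sup\phi$, we get $\liminf_k\mathcal L\phi(t_k)\ge0$, a contradiction. Hence $|H-F|\le4\epsilon_n\mu\le4T_F\epsilon_n$. $\square$

*Proof of Theorem 3.5.* As a function of $\psi$, the infimum in (3.4) is a seminorm on $L_1$ dominated by $\|\psi\|_1$. The Hahn–Banach theorem gives
$$\delta_n=\sup\Big\{|\langle\psi,h\rangle|:\ \psi\in\Psi,\ h\in L_\infty^0,\ \|h\|_\infty\le1,\ \sup_{\varphi\in\mathcal B_K}\langle A\varphi,h\rangle\le n^{-1/2}\Big\}.\tag{S.5}$$

Let $k(z)\in\mathcal H_K$ represent the functional $\varphi\mapsto g_\varphi(z)$. Then
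$$n\hat Q_K=\Big\|n^{-1/2}\sum_ik(Z_i)\Big\|_K^2,\qquad d_K(F,F_0)=\|E_F[k(Z_1)]\|_K^2.$$
We have $\alpha_{F_0}E_{F_0}\|k(Z_1)\|_K^2\le\int K(x,x)\,dx$, and $P_{F,G}\le4P_{F_0,G}$ on $\mathcal F_b$. By Markov's inequality, the centred normalized sum and the bootstrap critical value of $n\hat Q_K$ are $O_P(1)$, uniformly on $\mathcal F_b$.

(i) Apply (S.5) to a multiple of $f-1$, and use (2.1). This gives
$$\|F-F_0\|_\Psi\le\delta_n\max\{1,\sqrt{n\,d_K(F,F_0)}\}.$$
Hence $n\,d_K(F,F_0)\ge a_n^2$ for large $n$, and the power tends to one uniformly.

(ii) Let $h_n$ attain at least half of the supremum in (S.5), and put $f_n=1+2a_nh_n$. For large $n$, $F_n$ lies in $\mathcal F_b$ and has the required separation. Also, $n\,d_K(F_n,F_0)\to0$.

The density of $P_{F_n,G}$ with respect to $P_{F_0,G}$ tends to one uniformly. So $P_{F_n,G}=(1-e_n)P_{F_0,G}+e_nP_n'$, with $e_n\to0$ and $P_n'\le2P_{F_0,G}$. We can therefore construct iid pairs $(Z_{ni},Z_i)$, with marginals $P_{F_n,G}$ and $P_{F_0,G}$, such that $E\|k(Z_{ni})-k(Z_i)\|_K^2\to0$.

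It follows that the normalized sums for the two samples differ by $o_P(1)$. So do their bootstrap versions with common multipliers. Under the null, the Hilbert space central limit theorem and its multiplier version give a common limit for the statistic and its bootstrap. This limit is the squared norm of a nonzero centred Gaussian element, so its cdf is continuous and strictly increasing on $[0,\infty)$. The rejection probability tends to $\gamma$ for both samples. $\square$

*Proof of Theorem 3.6.* Both $A$ and $A^{-1}$ are bounded on $L_\infty^0$. Substitute $s=Ah$ in (S.5) and apply the Hahn–Banach theorem again. This gives
$$\delta_n^\circ(K)\asymp\sup_s\langle\varphi^\circ,s\rangle=\inf_{\varphi,c}\big\{\|\varphi^\circ-\varphi-c\|_1+n^{-1/2}\|\varphi\|_K\big\},\tag{S.6}$$
where $s\in L_\infty^0$ satisfies $\|s\|_\infty\le1$ and $\sup_{\varphi\in\mathcal B_K}\langle\varphi,s\rangle\le n^{-1/2}$.

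(i) The first claim is immediate from (S.6). Suppose $\sqrt n\,\delta_n^\circ(K)$ is bounded along a subsequence. Then $\varphi_n+c_n\to\varphi^\circ$ in $L_1$, for some $\varphi_n$ bounded in $\mathcal H_K$. A weak limit point of $(\varphi_n)$ equals $\varphi^\circ$ a.e., up to a constant.

(ii) The function $\varphi^\circ=\sum_kR^k\psi^\circ$ is bounded, and all its terms are nonincreasing. The function $R_w\psi^\circ$ drops by $|w|/2$ across each endpoint of $w$ in $(0,1)$. So if $U$ or $V$ has an atom at $a\in(0,1)$, then
$$\varphi^\circ-\beta\psi_a\ \text{ is nonincreasing for some }\beta>0.\tag{S.7}$$
If $K$ is continuous, so are the elements of $\mathcal H_K$, and part (i) applies.

In general, let $e_J=|J|^{-1/2}(1_{J^-}-1_{J^+})$ be the Haar function of a dyadic interval $J$ with left and right halves $J^-$ and $J^+$. Put $\kappa_J=\sup_{\varphi\in\mathcal B_K}\langle\varphi,e_J\rangle$. Bessel's inequality, summed over an orthonormal basis of $\mathcal H_K$, gives $\sum_J\kappa_J^2\le\int K(x,x)\,dx$.

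Let $J_j(a)$ be the dyadic interval of length $2^{-j}$ that contains $a$. Then $\int\sum_j2^j\kappa_{J_j(a)}^2\,da<\infty$. Hence $2^{j/2}\kappa_{J_j(a)}\to0$ outside a null set $\mathcal N_K$, in which we include the dyadic rationals.

For $a\notin\mathcal N_K$, the point $a$ lies in the middle half of $J_j(a)$ for infinitely many $j$. For these $j$, (S.7) gives $2^{j/2}\langle\varphi^\circ,e_{J_j(a)}\rangle\ge\beta/4$. So $\varphi^\circ\notin\mathcal H_K+\mathbb R$, and part (i) applies.

(iii) Put $b=n^{-1/3}$. Extend $\varphi^\circ$ beyond 1 by its limit there, and let $\varphi(x)=b^{-1}\int_x^{x+b}\varphi^\circ$. Since $\varphi^\circ$ is bounded and monotone, $\|\varphi-\varphi^\circ\|_1\lesssim b$ and $\|\varphi'\|_2\lesssim b^{-1/2}$. Then (S.6) gives $\delta_n^\circ(K_{ind})\lesssim n^{-1/3}$.

If there is an atom at $a$, take $s=1_{(a-b,a)}-1_{(a,a+b)}$ for large $n$. Its primitive has $L_2$ norm $(2b^3/3)^{1/2}\le n^{-1/2}$, so $s$ is admissible in (S.6). By (S.7), $\langle\varphi^\circ,s\rangle\ge\beta b$.

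Finally, suppose $U$ and $V$ have square-integrable densities on $(0,1)$. The equation $A\varphi^\circ=\psi^\circ$ reads
$$M\varphi^\circ=\psi^\circ+\int1_w\,\overline{\varphi^\circ}_w\,dG.$$
Both $M$ and the right side are absolutely continuous on $(0,1)$ with square-integrable derivatives. Since $M$ is bounded below, so is $\varphi^\circ$ absolutely continuous with a square-integrable derivative. Part (i) applies. $\square$

## S4 Proofs of the examples

*Proof of Proposition 4.1.* Put $\tilde h(x)=h(x)-\bar h_{(x,1)}$. The map $h\mapsto\tilde h$ is an isometry of $L_2^0$ onto $L_2$ (Ritov and Wellner, 1988; Efron and Johnstone, 1990). Applying the isometry on each interval $(u,1)$ gives $\mathcal E(h)=\int M\tilde h^2$. Hence $\tau=1/\inf M=1/P(U=0)$.

Differentiating $t\mapsto\bar h_{(t,1)}$ shows that $\int_0^th=(1-t)\int_0^t\tilde h(x)(1-x)^{-1}dx$. Therefore
$$\sigma^2=\sup_t\ (1-t)^2\int_0^t\frac{dx}{M(x)(1-x)^2}.$$
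This is at most $\int_0^11/M$. Taking $t=1/2$ and using that $M$ is nondecreasing, it is at least $\frac18\int_0^11/M$. Apply Theorem 3.1(i). $\square$

*Proof of Proposition 4.2.* On the uniform scale $P(V=1)=0$, so Assumption P fails. This gives the first claim.

To evaluate $\omega_N$, we work on the original scale. Let $h$ be admissible for $\omega_N$. Let $m_k$ and $v_k$ be its conditional mean and variance on $[k,k+2]$ under the null, for $k\ge0$.

The events $\{k-\min(\nu,1)<U<k\}$ are disjoint and have probabilities of order $e^{-k}$. On the $k$th event, the window covers $[k,k+2]$. Thus $\sum_ke^{-2k}v_k\lesssim\mathcal E(h)\le1/N$.

Consecutive blocks overlap in a fixed fraction of their null mass, so $|m_{k+1}-m_k|\lesssim\sqrt{v_k}+\sqrt{v_{k+1}}$. Since $v_k\le1$, Cauchy–Schwarz gives, for any integer $L\ge1$,
$$\|h\|_*\le\int|h-m_0|\,dF_0\lesssim\sum_ke^{-k}\sqrt{v_k}\lesssim\sqrt{L/N}+e^{-L}.$$
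Taking $L=\lceil\log N\rceil$ yields $\omega_N\lesssim\sqrt{\log N/N}$.

Conversely, put $L=\frac12\log N$ and $h(x)=\eta\{e^{x\wedge L}-L-1\}$. This function has null mean zero. Windows with $k\le U+\nu<k+1$ have probability at most $e^{-k}$. Each contributes $O(\eta^2e^k)$ to the integrand of $\mathcal E(h)$, and nothing if $U\ge L$. So $\mathcal E(h)\lesssim\eta^2L$.

For $\eta=c/\sqrt{NL}$ with $c$ small, $h$ is admissible for large $N$. Its null integral over $0\le x\le1$ has absolute value of order $\eta L\asymp\sqrt{\log N/N}$. Theorem 3.1(ii) gives the second claim.

For the third claim, return to the uniform scale and take $h=\psi_{1-d}$ in (S.5). Then $\langle\psi^\circ,h\rangle=d(1-d)/2$. For $K=K_{ind}$, the quantity $\sup_{\varphi\in\mathcal B_K}\langle A\varphi,h\rangle$ is the $L_2$ norm of $t\mapsto\langle\psi_t,Ah\rangle$.

Only windows containing both $t$ and $1-d$ contribute to this function, each by at most its length. Windows containing $1-d$ lie in $[1-e^{3+\nu}d,1]$ and have total probability $O(d)$. The function is therefore $O(d^2)$ and is supported on a set of length $O(d)$. Its norm is $O(d^{5/2})$, so $d$ may be taken as a small multiple of $n^{-1/5}$. $\square$

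*Proof of Proposition 4.3.* The elements of $\mathcal H_K$ are the functions
$$\varphi(x)=e^{-x^2/(2\ell^2)}\sum_{k\ge0}\frac{c_kx^k}{\ell^k\sqrt{k!}},\qquad\|\varphi\|_K^2=\sum_kc_k^2<\infty.$$
In the corresponding expansion of the function $x$, the even coefficients vanish and $c_{2j+1}^2\le\ell^2(2j+1)$. Truncating at $j=\lceil\log n\rceil$ gives norm $O(\log n)$ and uniform error $O(n^{-1/2})$. This proves the complete-data claim.

Each $\varphi\in\mathcal H_K$ is entire, and is bounded by a constant times $\|\varphi\|_K$ on the disc of radius $e$. Its Taylor polynomial of degree $k$ thus has error $O(e^{-k}\|\varphi\|_K)$ on $[0,1]$.

Suppose that $\delta_n^\circ(K)=O((\log n)^{-7})$ under interval sampling. By (S.6) with $n=\lfloor e^{2k}\rfloor$, there are polynomials $p_k$ of degree at most $k$ with $\|\varphi^\circ-p_k\|_1=O(k^{-7})$. The Markov and Nikolskii inequalities (DeVore and Lorentz, 1993, Chapter 4) give $\|p\|_{C^2[0,1]}\lesssim k^6\|p\|_1$ for polynomials of degree at most $k$. Telescoping along $k=2^j$ shows that $\varphi^\circ$ has a $C^2$ version. It is strictly decreasing, since $\varphi^\circ-\psi^\circ$ is nonincreasing.

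Let $m(u)$ be the average of $\varphi^\circ$ over $(u,u+b)\cap(0,1)$. The equation $A\varphi^\circ=\psi^\circ$ becomes
$$b\,\varphi^\circ(x)-\int_{x-b}^xm(u)\,du=(1+b)(1/2-x).$$
Hence $m(x)-m(x-b)$ is continuously differentiable on $(0,1)$.

On the other hand, $m'$ is continuous on $(-b,1)$ except at $0$ and $1-b$. Its jumps there are, respectively,
$$\frac{m(0)-\varphi^\circ(0)}b<0,\qquad\frac{m(1-b)-\varphi^\circ(1)}b>0 .$$
So the derivative of $m(x)-m(x-b)$ has a strictly positive jump at $x=b$, including when $b=1/2$. This is a contradiction. $\square$
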